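\documentclass[a4paper,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fqm}{\mathbb{F}_{q^m}}
\newcommand{\Fqg}{\mathbb{F}_{q^g}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\ListSize}{\mathcal{L}}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\wt}{wt}

\title{Short Proofs of List Size Bounds for \\ Linearized Reed--Solomon Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Puchinger and Rosenkilde gave two lower bounds on the list size of linearized Reed--Solomon codes in the sum-rank metric. The first is a general counting bound. The second says that certain families with a constant number of blocks have exponential lists one step beyond the unique decoding radius. In this paper, we prove the second result with one dimension count and one identity. The list consists of scalar multiples of a single codeword. The proof works for every $\Fqm$-linear code with the parameters of these families, including parameters for which the original argument has a gap. We also give a short proof of the counting bound.
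\end{abstract}

\section{Introduction}

In the sum-rank metric, a word of length $n$ over $\Fqm$ consists of $\ell$ blocks of size $\eta$, and its weight is the total $\Fq$-rank of the blocks. Linearized Reed--Solomon (LRS) codes \cite{MP} have optimal minimum distance in this metric. They include Gabidulin codes ($\ell=1$) and Reed--Solomon codes ($\ell=n$). We are interested in how many of their codewords can lie in one ball.

For Gabidulin codes of rate $R$ with $n=m$, Wachter-Zeh \cite{WZ} found exponential lists beyond the relative Johnson radius $1-\sqrt{R}$, building on the Hamming-metric arguments of \cite{JH,BKR}. Raviv and Wachter-Zeh \cite{RWZ} used an intermediate field of $\Fqm/\Fq$ to obtain families in which such lists appear as soon as unique decoding fails. Their method was carried over to further rank-metric codes in \cite{TZ,SZ}. Some restriction on $m$ is necessary: random Gabidulin codes with a suitable $m=O(n/\varepsilon^2)$ have lists of size $O(1/\varepsilon)$ up to relative radius $1-R-\varepsilon$ \cite{YZ}.

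Puchinger and Rosenkilde \cite{PR} gave the corresponding two results for LRS codes. Their Theorem~4 is a counting bound for all LRS codes. Their Theorem~11 treats the first radius beyond unique decoding, for certain families with $\eta=m$ and constant $\ell$. Its proof transfers sparse skew polynomials, evaluation points and conjugacy classes to an intermediate field. It then estimates the size of a sum-rank sphere over that field and applies the pigeonhole principle to the top coefficients. We know of no later proof of this theorem.

\subsection{Contributions}

We prove both theorems of \cite{PR}. The only property of an $[n,k]$ LRS code that these proofs use is that it is an $\Fqm$-subspace of dimension $k$.

In Section~\ref{sec:johnson}, we obtain \cite[Theorem~4]{PR}, slightly sharpened. This is the standard averaging argument (see \cite{Ding} for the rank metric), with a direct count in place of the sphere estimates.

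Section~\ref{sec:unique} contains the main contribution, a new proof of \cite[Theorem~11]{PR}. It is independent of Section~\ref{sec:johnson} and needs no skew polynomials, conjugacy classes, special evaluation points or counts of low-weight words. For every fixed $\ell<q$, it gives LRS families with $\eta=m$ of any rational limiting rate in $(0,1)$. The rates in \cite{PR} tend to $1$ as $\ell$ grows.

Theorem~11 of \cite{PR} asserts a list size in $\Omega(q^{cn})$ for some $c>0$. Its proof names a value of $c$ that is in general larger than ours, but derives it using a divisibility condition that is not among the hypotheses. In Section~\ref{sec:exponent}, which the other proofs do not need, we explain this gap and recover the larger value when the condition holds.

Three earlier ideas are related to our argument. The use of an intermediate field comes from \cite{RWZ}. For codes containing a Gabidulin code, lists of multiples of one codeword arise from the subspace binomials in \cite[Proposition~3.6]{SZ}, and that paper suggests that $\Fqm$-linearity obstructs list decoding. Finally, our dimension count is a form of the bound of Blokhuis and Lavrauw \cite{BL}, by which a subspace of more than half the ambient dimension is not scattered.

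\section{Preliminaries}

Let $q$ be a prime power, let $m,\ell,\eta$ be positive integers with $\eta\le m$, and put $n=\ell\eta$. A \emph{linear $[n,k]$ code} is an $\Fqm$-subspace of $\Fqm^n$ of dimension $k$.

\subsection{Sum-Rank Metric}

The \emph{rank} of a vector over $\Fqm$ is the dimension of the $\Fq$-span of its entries. Cut $\ve{x}\in\Fqm^n$ into $\ell$ consecutive blocks of length $\eta$. The \emph{weight} $\wt(\ve{x})$ is the sum of their ranks. In particular, for every $\Fq$-subspace $V\subseteq\Fqm$,
\begin{equation}\label{eq:weight}
\ve{x}\in V^n \quad\Longrightarrow\quad \wt(\ve{x})\le \ell\dim_{\Fq}V .
\end{equation}
The \emph{list size} of a code $\Code$ at radius $\tau$ is
\[
\ListSize(\Code,\tau):=\max_{\ve{r}\in\Fqm^n}\big|\{\ve{c}\in\Code : \wt(\ve{c}-\ve{r})\le\tau\}\big| .
\]

\subsection{Linearized Reed--Solomon Codes}

Let $\sigma$ generate the Galois group of $\Fqm/\Fq$, and put $N_j(a):=\prod_{i=0}^{j-1}\sigma^i(a)$. Choose $a_1,\dots,a_\ell\in\Fqm^*$ with distinct norms $N_m(a_i)$, which is possible when $\ell<q$. Choose also $\Fq$-linearly independent $\beta_1,\dots,\beta_\eta\in\Fqm$. For $j\ge0$, let $\ve{b}_j$ be the word whose $i$-th block is
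\[
N_j(a_i)\,\big[\sigma^j(\beta_1),\dots,\sigma^j(\beta_\eta)\big].
\]
For $1\le k\le n$, the $\Fqm$-span of $\ve{b}_0,\dots,\ve{b}_{k-1}$ is called an \emph{LRS code}. It is a linear $[n,k]$ code of minimum distance $d=n-k+1$ \cite{MP}, so its unique decoding radius is $\lfloor\frac{n-k}{2}\rfloor$.

\section{Exponential List Size Above the Johnson Radius}\label{sec:johnson}

It is easier to count vectors of rank at most $t$ than vectors of rank exactly $t$.

\begin{lemma}\label{lem:count}
For an integer $0\le t\le\eta$, at least $q^{t(m+\eta-t)}$ vectors in $\Fqm^\eta$ have rank at most $t$.
\end{lemma}

\begin{proof}
Choose the first $t$ entries freely, in $q^{mt}$ ways. Fix a $t$-dimensional $\Fq$-subspace containing them, and choose the other entries in it, in $q^{t(\eta-t)}$ ways.
\end{proof}

\begin{theorem}\label{thm:johnson}
Let $\Code$ be a linear $[n,k]$ code and $0\le\tau\le n$ an integer. Put $\delta=0$ if $\ell\mid\tau$, and $\delta=\ell/4$ otherwise. Then
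\[
\ListSize(\Code,\tau)\ge q^{\tau(m+\eta)-\tau^2/\ell-m(n-k)-\delta}.
\]
\end{theorem}

\begin{proof}
Write $\tau=t_1+\dots+t_\ell$ with integers $t_i$ that differ by at most one. With $e=\tau\bmod\ell$, we have
\[
\textstyle\sum_i t_i^2=\frac{\tau^2}{\ell}+\frac{e(\ell-e)}{\ell}\le\frac{\tau^2}{\ell}+\delta .
\]
Lemma~\ref{lem:count}, applied to block $i$ with $t=t_i$, gives at least $q^{\tau(m+\eta)-\tau^2/\ell-\delta}$ words $\ve{x}$ of weight at most $\tau$. Some coset $\ve{r}+\Code$ contains at least a $q^{-m(n-k)}$ fraction of them. The corresponding codewords $\ve{r}-\ve{x}$ lie within distance $\tau$ of $\ve{r}$.
\end{proof}

For an LRS code, $-m(n-k)=m-md$. The bound of \cite[Theorem~4]{PR} is therefore the one above divided by $\gamma_q^\ell$, where $\gamma_q:=\prod_{i\ge1}(1-q^{-i})^{-1}>1$.

\begin{corollary}
Consider a family of linear codes with $\eta=m$, $\ell\in o(n)$ and $k/n\to R$, and radii $\tau\le n$ with $\tau/n\to\rho>1-\sqrt{R}$. Then $\log_q\ListSize(\Code,\tau)\in\omega(n)$.
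\end{corollary}

\begin{proof}
For $\eta=m$, the exponent in Theorem~\ref{thm:johnson} equals
\[
\tfrac{nk-(n-\tau)^2}{\ell}-\delta=\tfrac{n^2}{\ell}\big(R-(1-\rho)^2+o(1)\big),
\]
and $R>(1-\rho)^2$.
\end{proof}

\section{Linear Codes That Cannot be List Decoded Beyond the Unique Decoding Radius}\label{sec:unique}

\subsection{Multiples of One Codeword}

\begin{theorem}\label{thm:multiples}
Let $h,C,D$ be positive integers with $C\ge2D$, and let $\eta=m=Ch$ and $\tau=\ell Dh$. Every linear $[n,k]$ code $\Code$ with $n-k<2\tau$ satisfies
\[
\ListSize(\Code,\tau)\ge q^h .
\]
\end{theorem}

\begin{proof}
Let $K=\mathbb{F}_{q^h}$, write $\Fqm=K(\theta)$, and put
\[
U:=\langle 1,\theta,\dots,\theta^{D-1}\rangle_K,\qquad \xi:=\theta^D .
\]
Since $\theta$ has degree $C\ge 2D$ over $K$, the powers $1,\theta,\dots,\theta^{2D-1}$ are linearly independent over $K$. Hence $\xi\notin K$, and the spaces $U$ and $U+\xi U$ have $\Fq$-dimensions $Dh$ and $2Dh$.

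Over $\Fq$, the space $(U+\xi U)^n$ has dimension $2Dhn=2\tau m$, which exceeds the codimension $m(n-k)$ of $\Code$. So there is a non-zero codeword
\[
\ve{w}=\ve{u}+\xi\ve{v}\qquad\text{with } \ve{u},\ve{v}\in U^n .
\]
For every $\lambda\in K$, we have
\[
\frac{\ve{w}}{\xi-\lambda}-\ve{v}=\frac{\ve{u}+\lambda\ve{v}}{\xi-\lambda}.
\]
The entries on the right lie in $(\xi-\lambda)^{-1}U$, so this word has weight at most $\ell Dh=\tau$ by \eqref{eq:weight}. Thus the $q^h$ distinct codewords $\ve{w}/(\xi-\lambda)$ all lie within distance $\tau$ of $\ve{v}$.
\end{proof}

\subsection{Families with Exponential List Size}

\begin{construction}\label{con:family}
Let $\ell,C,D$ be positive integers with $C>2D$. For each positive multiple $g$ of $\ell$, let $\Code_g$ be any linear $[n,k]$ code with
\begin{itemize}
\item $n=Cg$,
\item $k=n-2Dg+1$,
\item $m=\eta=Cg/\ell$.
\end{itemize}
\end{construction}

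These are the parameters of \cite[Construction~10]{PR}. That construction further requires $\ell<q$, $\ell\mid C$ and $C>D^2$, and takes $\Code_g$ to be an LRS code with evaluation points of a special form. The next theorem therefore contains \cite[Theorem~11]{PR}.

\begin{theorem}\label{thm:family}
Every family in Construction~\ref{con:family} has the following properties.
\begin{enumerate}
\item As $g\to\infty$, the rate of $\Code_g$ tends to $1-\frac{2D}{C}$. If $C>D^2$, this limit exceeds $1-\frac{2}{\sqrt{C}}$.
\item With $c=\frac{1}{\ell C}$, each code in the family satisfies
\[
\ListSize\big(\Code_g,\lfloor\tfrac{n-k}{2}\rfloor+1\big)\ge q^{cn}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1) The rate is $1-\frac{2D}{C}+\frac{1}{Cg}$, and $C>D^2$ is equivalent to $\frac{D}{C}<\frac{1}{\sqrt{C}}$.

2) Put $h=g/\ell=cn$. Since $n-k=2Dg-1$, the radius is $\tau=Dg=\ell Dh$, and $n-k<2\tau$. Apply Theorem~\ref{thm:multiples}.
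\end{proof}

For $\ell<q$, we may take the $\Code_g$ to be arbitrary LRS codes with these parameters. Any rational limiting rate $a/b\in(0,1)$ is obtained with $C=2b$ and $D=b-a$.

\section{The Exponent in the Original Proof}\label{sec:exponent}

Both theorems of \cite{PR} are now proved, and this section serves only for comparison. The proof of \cite[Theorem~11]{PR} arrives at the estimate $q^{g(C-D^2)/\ell}\gamma_{q^g}^{-\ell}$, whereas Theorem~\ref{thm:family} gives $q^{g/\ell}$. That estimate rests on \cite[Theorem~8]{PR}, which applies a sphere bound at radius $\tau/g$. The sphere bound requires $\ell\mid\tau/g$, which here means $\ell\mid D$, but only $\ell\mid\tau$ and $g\mid\tau$ are assumed.

Without the stronger condition, \cite[Theorem~8]{PR} can fail. Take $\ell=C=3$ and $D=1$, so that $g=\tau=m$. That theorem then asserts that at least $q^{5m/3}\gamma_{q^m}^{-3}$ of the words $f_0\ve{b}_0+f_1\ve{b}_m+f_2\ve{b}_{2m}$, with $f_j\in\Fqm$, have weight at most $m$. The $i$-th block of such a word is $p(N_m(a_i))\,[\beta_1,\dots,\beta_m]$, where $p(y)=f_0+f_1y+f_2y^2$. So the weight is at most $m$ exactly when $p$ vanishes at two or more of the three norms. There are only $3q^m-2$ such polynomials.

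Here is a corrected form of the resulting list bound, \cite[Corollary~9]{PR}. The method is that of \cite{RWZ,PR}, expressed through linear maps.

\begin{proposition}\label{prop:corrected}
Let $\Code$ be an $[n,k]$ LRS code with $\eta=m$. Let $g\mid m$ and $\tau=g(t_1+\dots+t_\ell)$ with integers $0\le t_i\le m/g$. If $n-k<2\tau$, then
\[
\ListSize(\Code,\tau)\ge q^{m-g\sum_i t_i^2}.
\]
\end{proposition}

\begin{proof}
Identify a block with the $\Fq$-linear map on $\Fqm$ that sends $\beta_j$ to its $j$-th entry. Let $W$ be the space of words whose blocks are all $\Fqg$-linear. Such a block is given by its values on an $\Fqg$-basis, which form an arbitrary vector in $\Fqm^{m/g}$. The rank of the block is $g$ times the $\Fqg$-rank of this vector. Hence $W$ has dimension $n/g$ over $\Fqm$. By Lemma~\ref{lem:count} over $\Fqg$, it contains at least $q^{2m\tau/g-g\sum_i t_i^2}$ words of weight at most $\tau$.

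The blocks of $\ve{b}_j$ are the maps $N_j(a_i)\sigma^j$, so $\ve{b}_j\in W$ whenever $g\mid j$. The codimension of $\Code\cap W$ in $W$ is thus at most $\lfloor(n-k)/g\rfloor\le 2\tau/g-1$. Average over the cosets of $\Code\cap W$ in $W$, as in Theorem~\ref{thm:johnson}.
\end{proof}

For the families of \cite{PR} with $\ell\mid D$, the choice $t_i=D/\ell$ recovers $q^{g(C-D^2)/\ell}$. For $\ell\nmid D$, we neither prove nor refute this exponent in general; it is not part of the statement of \cite[Theorem~11]{PR}.

The corrected count alone would not prove that theorem. All rows of \cite[Table~I]{PR} with $\ell\ge3$ have $C=\ell$, and so $\tau=Dm$. The exponent in Proposition~\ref{prop:corrected} is then at most $m-\tau\le0$, whichever divisor of $m$ is used. Theorem~\ref{thm:family} covers these families as well.

\end{document}
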